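\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\1}{\mathds{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qt}{q_{\mathrm{tot}}}

\begin{document}
\title{Necessary and Sufficient Conditions for Convergence\\ of Coupled Friedkin-Johnsen Popularity Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cocca, Frasca, and Ravazzi described the competition among influencers by Friedkin-Johnsen dynamics coupled through a popularity index. They proved convergence under restrictions on the network, the total quality, and the initial attention. Assuming only a nondegeneracy condition that keeps popularity well defined, we replace these restrictions by necessary and sufficient conditions. We do so in a larger model, where users have personal preferences and each influencer has its own network and weights. For constant parameters, all trajectories converge if and only if every closed class of purely imitative users is aperiodic. We describe the limits and decide when they are independent of the initial condition. If there is no such class, convergence is exponential, except at a threshold where it is of order $1/t$. We also treat time-varying parameters, when the influencers share the network and the weights and each user's total preference is bounded away from zero. The memory of the initial condition then lies between two powers of the solution of a linear system, up to a constant factor and with optimal exponents.
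\end{abstract}

\section{Introduction}
On social media, attention is steered by the example of other users, by the recommendations of the platform, and by the merits of the contents. A basic question about any model of these forces is whether popularity settles, and whether its limit depends on early success. For social influence alone, the Friedkin-Johnsen model~\cite{FJ} has exact convergence criteria~\cite{Parsegov,Tutorial}, and sufficient stability conditions are known on time-varying networks~\cite{PTCF}. For popularity feedback, convergence has been proved in markets with social ties~\cite{Bressan} and in trial-offer markets~\cite{Maldonado,Zhu}.

Cocca, Frasca, and Ravazzi~\cite{CFR} combined the three forces in one nonlinear model. Their main result \cite[Theorem~3]{CFR} gives convergence to an explicit equilibrium under three hypotheses: the qualities sum to at least one; the initial attentions of each user sum to at least one; and every user has a path to an aperiodic user who is sensitive to quality. They observed in simulations that the first two are not needed, and listed the initial condition, the connectivity, and personal preferences as matters for further work. Their later paper~\cite{RFC} proves ergodicity for a stochastic variant when all users are sensitive to quality. We are not aware of a stronger convergence result for the deterministic model.

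This paper settles the three questions and then treats two extensions. Under the nondegeneracy condition~\eqref{eq:nondeg}, which the hypotheses of~\cite{CFR} imply, we obtain the following results.
(i) For the model of~\cite{CFR} with personal preferences, we find the exact condition for global convergence to one equilibrium, and the exact worst-case rate.
(ii) When the common network and the weights vary arbitrarily in time, and total preferences are bounded away from zero, the initial condition is forgotten exactly when the solution of an associated linear system vanishes. The comparison holds at every time, with optimal exponents.
(iii) When each influencer has its own constant network and weights, we characterize both convergence and uniqueness of the limit. Here an influencer with no quality at all can keep a positive share of the audience. If no closed group of users is purely imitative, convergence is exponential except at the threshold of this phenomenon.

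Result (iii) is our main theorem. The analysis in~\cite{CFR} rests on a closed linear equation for the total attention, which is lost when the networks differ. We use instead a weighted relative entropy. Functionals of this kind are classical for structured populations~\cite{MMP,SmithThieme}, and relative entropy is applied to cultural markets without a network in~\cite{Zhu}. The equilibria that we find have the form of those in Kingman's model of selection and mutation~\cite{Kingman}, which also displays a threshold and both fast and slow convergence~\cite{CloezGabriel}. Giving each competitor its own network is customary in epidemic models~\cite{Sahneh}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} presents the results, beginning with the setting closest to~\cite{CFR}. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} comment on their meaning and on what remains open. The longer proofs are in the appendices.

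\section{The model}\label{sec:model}
Let $\mathcal V$ be a set of $n$ users and $\I$ a set of $m\ge2$ influencers. The vector $x^{(i)}(t)\in[0,1]^n$ collects the attention that the users pay to influencer $i$ at time $t$. We write $\av y=\frac1n\1^\top y$ for the average of a vector, $\|\cdot\|$ for the infinity norm, and $\rho(\cdot)$ for the spectral radius. Inequalities, powers, and absolute values of vectors are entrywise.

\textit{Networks and weights:} The contents of influencer $i$ spread according to a row-stochastic matrix $P^{(i)}$, whose graph has an edge from $v$ to $w$ if $P^{(i)}_{vw}>0$. User $v$ weighs social influence, recommendations, and quality by nonnegative numbers $\alpha_v^{(i)},\beta_v^{(i)},\gamma_v^{(i)}$ with sum one. We set $W^{(i)}=\diag(\alpha^{(i)})P^{(i)}$ and $\Gamma^{(i)}=\diag(\gamma^{(i)})$.

\textit{Popularity:} The total attention, its average, and the popularity indices are
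\[
z(t)=\sum_{i\in\I}x^{(i)}(t),\qquad Z(t)=\av{z(t)},\qquad \pi^{(i)}(t)=\frac{\av{x^{(i)}(t)}}{Z(t)}.
\]

\textit{Preferences:} User $v$ attributes the quality $q^{(i)}_v\in[0,1]$ to influencer $i$. Preferences are \emph{uniform} if $q^{(i)}=q_i\1$ for scalars $q_i$, and we then put $\qt=\sum_iq_i$.

The dynamics is
\begin{equation}\label{eq:model}
x^{(i)}(t+1)=W^{(i)}x^{(i)}(t)+\beta^{(i)}\pi^{(i)}(t)+\Gamma^{(i)}q^{(i)},\qquad i\in\I.
\end{equation}
An initial condition is any nonzero $x(0)\in[0,1]^{nm}$. We speak of a \emph{common network} when $P,\alpha,\beta,\gamma$ do not depend on $i$. The model of~\cite{CFR} is the case of a common network with uniform preferences. Parameters are constant in time unless we say otherwise.

Throughout the paper we assume (at every time, if the parameters vary) that
\begin{equation}\label{eq:nondeg}
\min_{i\in\I}\av{\beta^{(i)}}+\sum_{i\in\I}\av{\Gamma^{(i)}q^{(i)}}>0 .
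\end{equation}
The left-hand side is a lower bound on $Z(t+1)$, so popularity is always defined. For a common network, \eqref{eq:nondeg} only excludes the case in which~\eqref{eq:model} reduces to $x^{(i)}(t+1)=Wx^{(i)}(t)$ for all $i$.

A \emph{sealed class} of $W=\diag(\alpha)P$ is a strongly connected component of the graph of $P$ that has no outgoing edges and on which $\alpha_v=1$. Its users imitate each other and listen to nothing else. It is \emph{aperiodic} if the lengths of its cycles have greatest common divisor one. We use the following standard facts~\cite{Parsegov,Tutorial}. There is no sealed class if and only if every node has a path, possibly of length zero, to a node with $\alpha_w<1$; this is equivalent to $\rho(W)<1$. In general, let $S$ be the union of the sealed classes and $R=\mathcal V\setminus S$. Then $W_{SR}=0$ and $\rho(W_{RR})<1$. If all sealed classes are aperiodic, $W^t$ converges exponentially fast.

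\section{Qualitative analysis}\label{sec:results}
We begin with a common network, first constant (Section~\ref{sec:common}) and then time-varying (Section~\ref{sec:tv}). Section~\ref{sec:general} deals with the general model, and Section~\ref{sec:noquality} applies the results to the case without quality.

\subsection{Asymptotic behavior with a common network}\label{sec:common}
When $\rho(W)<1$, define the centrality vector $\omega$ by $\omega^\top=\frac1n\1^\top(I-W)^{-1}$. It satisfies
\begin{equation}\label{eq:omega}
\omega\ge\tfrac1n\1,\qquad \omega^\top W=\omega^\top-\tfrac1n\1^\top .
\end{equation}

\begin{theorem}[Convergence -- Common network]\label{thm:common}
For a common network, all trajectories converge to the same limit $x^\star$ if and only if there is no sealed class and $\gamma_vq_v^{(i)}>0$ for some $v$ and $i$. In this case
\[
\lim_{t\to\infty}\pi^{(i)}(t)=p_i:=\frac{\omega^\top\Gamma q^{(i)}}{\sum_j\omega^\top\Gamma q^{(j)}},\qquad
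x^{(i)\star}=(I-W)^{-1}(\beta p_i+\Gamma q^{(i)}).
\]
Moreover, with $Z^\star=\omega^\top\beta+\sum_j\omega^\top\Gamma q^{(j)}$ and $M=W+\beta\1^\top/(nZ^\star)$,
\[
\max_{x(0)}\ \limsup_{t\to\infty}\|x(t)-x^\star\|^{1/t}=\rho(M)<1 .
\]
\end{theorem}

\begin{proof}
An attention that is initially constant on a sealed class keeps its value there. If $\Gamma q^{(i)}=0$ for all $i$, any influencer who starts with all the attention keeps popularity one. Hence both conditions are necessary.

Assume that they hold. As in \cite[Proposition~2]{CFR}, summing~\eqref{eq:model} over $i$ gives $z(t+1)=Wz(t)+\beta+\sum_j\Gamma q^{(j)}$, so $Z(t)-Z^\star=O(\|W^t\|)$. Since $\omega^\top\beta<Z^\star$, equation~\eqref{eq:omega} gives $\omega^\top M<\omega^\top$. Thus $\rho(W)\le\rho(M)<1$. Put $M(t)=W+\beta\1^\top/(nZ(t))$. Since $\av{x^{(i)\star}}=Z^\star p_i$,
\[
x^{(i)}(t+1)-x^{(i)\star}=M(t)\big(x^{(i)}(t)-x^{(i)\star}\big)+(M(t)-M)x^{(i)\star}.
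\]
For $\lambda\in(\rho(M),1)$ we have $M(t)-M=O(\lambda^t)$, and some operator norm of $M$ is smaller than $\lambda$. The error is therefore $O(\lambda^t)$.

For the lower bound, take two trajectories in which a single influencer has nonzero initial attention, equal to $\1$. Let this influencer be $i$ in the first and $j\ne i$ in the second. They share $Z(t)$, so their $i$-th components differ by
\[
M(t-1)\cdots M(0)\1\ \ge\ \Big(\prod_{k\ge0}\min\{1,Z^\star/Z(k)\}\Big)M^t\1 .
\]
The infinite product is positive and $\|M^t\1\|\ge\rho(M)^t$. Hence one of the two trajectories attains the rate $\rho(M)$.
\end{proof}

With uniform preferences we get $p_i=q_i/\qt$, and the limit agrees with that of \cite[Theorem~3]{CFR}. That theorem thus holds for every $\qt>0$ and every initial condition, without aperiodicity. In the absence of sealed classes, one quality-sensitive user is enough, even if nobody has a path to that user.

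\subsection{Asymptotic behavior with a time-varying network}\label{sec:tv}
Let now $W(t),\beta(t),\gamma(t)$, and $q^{(i)}(t)$ be arbitrary prescribed sequences, the first three being common to all influencers. There may be no equilibrium, so we ask whether the initial condition is forgotten. Define
\[
\Delta_\pi(t)=\sup\|\pi(t)-\tilde\pi(t)\|,\qquad \Delta_x(t)=\sup\|x(t)-\tilde x(t)\|,
\]
where the suprema are over all pairs of initial conditions. We compare these quantities with the solution of the linear system
\begin{equation}\label{eq:u}
u(t+1)=W(t)u(t)+\beta(t)\av{u(t)},\qquad u(0)=\1,
\end{equation}
which does not involve the preferences. The next result is proved in Appendix~\ref{app:tv}.

\begin{theorem}[Forgetting -- Time-varying common network]\label{thm:tv}
Let the constants $0<Q_-\le1\le Q_+\le m$ satisfy $Q_-\le\sum_iq_v^{(i)}(t)\le Q_+$ for all $v$ and $t$. Then, for all $t$,
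\[
\av{u(t)}^{Q_+}\le\Delta_\pi(t)\le m\,\av{u(t)}^{Q_-},\qquad
\|u(t)\|^{Q_+}\le\Delta_x(t)\le m\,\|u(t)\|^{Q_-}.
\]
The lower bounds hold for one fixed pair of initial conditions. In particular, $x(t)-\tilde x(t)\to0$ for all pairs of trajectories if and only if $u(t)\to0$.
\end{theorem}

Neither exponent can be improved. Take $W=0$, $\gamma_v=g\in(0,1)$, and uniform preferences. Then $u(t)=(1-g)^t\1$, while
\[
\Delta_\pi(t)=\Big(\frac{1-g}{1-g+g\qt}\Big)^t,\qquad \Delta_x(t+1)=(1-g)\Delta_\pi(t).
\]
The ratio $\log\Delta_\pi(t)/\log\av{u(t)}$ does not depend on $t$ and tends to $\qt$ as $g\to0$. We may choose $\qt=Q_-$ or $\qt=Q_+$.

\begin{corollary}\label{cor:tv}
Consider a time-varying common network with constant uniform preferences and $\qt>0$. Then
\[
|\pi^{(i)}(t)-q_i/\qt|\le m\av{u(t)}^{\min\{1,\qt\}},
\]
and $\pi^{(i)}(t)\to q_i/\qt$ for all $i$ and all initial conditions if and only if $\av{u(t)}\to0$. If $\alpha_v(t)\le\bar\alpha<1$ and $\gamma_v(t)<1$ for all $v,t$, this happens if and only if $\sum_t\av{\gamma(t)}=\infty$, whatever the matrices $P(t)$ are.
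\end{corollary}

\begin{proof}
The trajectory with $x^{(i)}(0)=(q_i/\qt)\1$ satisfies $x^{(i)}(t)=(q_i/\qt)z(t)$ for all $t$. The first two claims then follow from Theorem~\ref{thm:tv}. For the last one, $\|u(t)\|$ is nonincreasing and $\av{u(t+1)}\le(1-\av{\gamma(t)})\|u(t)\|$. Consequently,
\[
\|u(t+2)\|\le\big(1-(1-\bar\alpha)\av{\gamma(t)}\big)\|u(t)\| .
\]
If the series diverges, it does so along the even or the odd times, and $u(t)\to0$. If it converges, then $u_v(t)\ge\prod_{k\ge0}(1-\|\gamma(k)\|)>0$ for all $v$ and $t$.
\end{proof}

\subsection{Asymptotic behavior with influencer-specific networks}\label{sec:general}
We return to constant parameters, all of which may now depend on the influencer. Suppose that all sealed classes are aperiodic, and fix an initial condition. Define
\[
b^{(i)}=\sum_{k\ge0}(W^{(i)})^k\beta^{(i)},\qquad
d^{(i)}=\lim_{t\to\infty}(W^{(i)})^tx^{(i)}(0)+\sum_{k\ge0}(W^{(i)})^k\Gamma^{(i)}q^{(i)} .
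\]
The series converge because $\beta^{(i)}$ and $\gamma^{(i)}$ vanish on the sealed classes of $W^{(i)}$. We call $H_i=\av{b^{(i)}}$ the \emph{recommendation gain} of influencer $i$, and $c_i=\av{d^{(i)}}$ its \emph{base attention}. Without sealed classes, $c_i$ does not depend on $x(0)$.

Let $\J$ be the set of \emph{active} influencers, those with $x^{(i)}(0)\ne0$ or $\Gamma^{(i)}q^{(i)}\neq0$. The others never receive any attention. Set
\begin{gather*}
Z^\star=\inf\Big\{\zeta>\max_{i\in\J}H_i:\ \sum_{i\in\J}\frac{c_i}{\zeta-H_i}\le1\Big\},\\
\T=\{i\in\J:H_i=Z^\star\},\qquad \mu=1-\sum_{i\in\J\setminus\T}\frac{c_i}{Z^\star-H_i}.
\end{gather*}
We have $Z^\star\ge H_i+c_i$ for all $i\in\J$. Hence $c_i=0$ on $\T$, and $Z^\star>0$ by~\eqref{eq:nondeg}. By continuity, $\mu\ge0$, with $\mu=0$ if $\T=\emptyset$. Let $\mathcal P$ be the nonempty set of probability vectors $p$ supported in $\J$ such that
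\begin{equation}\label{eq:P}
p_i=\frac{c_i}{Z^\star-H_i}\quad\text{for } i\in\J\setminus\T,\qquad \sum_{i\in\T}p_i=\mu .
\end{equation}
It is a single point unless $\mu>0$ and $|\T|\ge2$. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}[Convergence -- General case]\label{thm:main}
Consider~\eqref{eq:model} with constant parameters satisfying~\eqref{eq:nondeg}.
\begin{enumerate}
\item[(i)] All trajectories converge if and only if every sealed class of every $W^{(i)}$ is aperiodic.
\item[(ii)] In that case, for each initial condition there is $p\in\mathcal P$ such that
\[
Z(t)\to Z^\star,\qquad\pi^{(i)}(t)\to p_i,\qquad x^{(i)}(t)\to d^{(i)}+p_ib^{(i)}\quad\text{for all }i\in\I.
\]
\item[(iii)] All trajectories converge to the same limit if and only if there is no sealed class and $\mu=0$ for $\J=\I$.
\end{enumerate}
\end{theorem}

The number $\mu$ is the limit share of the influencers that have no base attention and live on recommendations alone. The next theorem, proved in Appendix~\ref{app:rates}, shows that convergence slows down at the threshold where this share appears.

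\begin{theorem}[Rates -- General case]\label{thm:rates}
In the setting of Theorem~\ref{thm:main}, assume that there is no sealed class. Let $x^\star$ be the limit of a trajectory and $M^{(i)}=W^{(i)}+\beta^{(i)}\1^\top/(nZ^\star)$.
\begin{enumerate}
\item[(i)] If $\T=\emptyset$, then $\limsup_t\|x(t)-x^\star\|^{1/t}\le\max_{i\in\J}\rho(M^{(i)})<1$.
\item[(ii)] If $\T\ne\emptyset$ and $\mu>0$, then $\limsup_t\|x(t)-x^\star\|^{1/t}<1$.
\item[(iii)] If $\T\neq\emptyset$ and $\mu=0$, then $\|x(t)-x^\star\|$ is of exact order $1/t$, and
\[
\lim_{t\to\infty}t\sum_{i\in\T}\pi^{(i)}(t)=\kappa\max_{i\in\T}\tau_i,
\]
where $\kappa=\sum_{j\in\J\setminus\T}c_j/(Z^\star-H_j)^2$ and $\tau_i=\av{(I-W^{(i)})^{-2}\beta^{(i)}}$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:threshold}
Take two users and two influencers. For both influencers, the weights $(\alpha,\beta,\gamma)$ are $(\frac12,\frac12,0)$ for user 1 and $(\frac12,0,\frac12)$ for user 2. In network $P^{(i)}$, both users listen only to user $i$. Preferences are uniform, with $q_1=0$ and $q_2>0$, and $x^{(1)}(0)\ne0$. Then $H_1=\frac34$, $H_2=\frac14$, $c_1=0$, and $c_2=\frac34q_2$, so
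\[
\lim_{t\to\infty}\pi^{(1)}(t)=\max\{0,\,1-\tfrac32q_2\}.
\]
Influencer 1 has zero quality but survives whenever $q_2<\frac23$. At $q_2=\frac23$ we have $\kappa=2$ and $\tau_1=\frac74$, so $\pi^{(1)}(t)\sim7/(2t)$.
\end{example}

The criterion of Theorem~\ref{thm:tv} fails if the weights depend on both time and the influencer.

\begin{example}\label{ex:both}
Take one user and two influencers of quality $\frac16$. At even times the weights are $(0,1,0)$ for influencer 1 and $(\frac12,0,\frac12)$ for influencer 2; at odd times they are exchanged. With the weights of either influencer, the solution of~\eqref{eq:u} halves every two steps. Yet $(x^{(1)},x^{(2)})$ has the two periodic trajectories
\[
(\tfrac14,\tfrac12)\to(\tfrac13,\tfrac13)\to(\tfrac14,\tfrac12),\qquad
(\tfrac13,\tfrac13)\to(\tfrac12,\tfrac14)\to(\tfrac13,\tfrac13),
\]
both starting at $t=0$. Their popularities differ by $\frac16$ at all times.
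\end{example}

\subsection{Asymptotic behavior when quality is ignored}\label{sec:noquality}
The general theorems also remove the hypotheses of aperiodicity and $z(0)\ge\1$ from the consensus result \cite[Theorem~2]{CFR}.

\begin{proposition}[Consensus]\label{prop:consensus}
Consider a common network with $\gamma=0$ and no sealed class, and let $\psi=\omega/(\omega^\top\1)$. For every initial condition there is a probability vector $p$ such that $x^{(i)}(t)\to p_i\1$ exponentially fast, and
\[
\sum_{i\in\I}\big|p_i-\psi^\top x^{(i)}(1)\big|\le\psi^\top W|z(0)-\1|\le\|z(0)-\1\| .
\]
\end{proposition}

\begin{proof}
Here $b^{(i)}=\1$, $d^{(i)}=0$, and $\mu=1$, so Theorems~\ref{thm:main} and~\ref{thm:rates}(ii) give the convergence. By~\eqref{eq:omega} and $\omega^\top\beta=1$,
\[
\omega^\top\big(x^{(i)}(t+1)-x^{(i)}(t)\big)=\pi^{(i)}(t)(1-Z(t))=\pi^{(i)}(t)\av{W^t(\1-z(0))}.
\]
Sum over $t\ge1$, take absolute values, sum over $i$, and divide by $\omega^\top\1$.
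\end{proof}

The number $\psi^\top x^{(i)}(1)$ is the approximate consensus value of~\cite{CFR}, since their stationary vector is $\tilde\phi^\top=\psi^\top[\,W\ \ \beta\,]$. Their error estimate contains the factor $(1-\rho(W))^{-n-1}$, whereas the last bound above depends neither on $n$ nor on the network.

\section{Discussion}\label{sec:discussion}
With constant parameters, popularity feedback never prevents convergence. The only obstruction is a periodic sealed class, as in the uncoupled Friedkin-Johnsen model. The feedback also weakens the connectivity needed for a unique limit, because it carries the judgment of one user to everyone who heeds recommendations.

The results show when the network matters for the limit popularity. In Theorem~\ref{thm:common} with uniform preferences it plays no role. With personal preferences it weighs the users' judgments by $\omega_v\gamma_v$. With influencer-specific networks it also determines the gains $H_i$, and a large gain can make up for a complete lack of quality, as in Example~\ref{ex:threshold}.

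Theorem~\ref{thm:tv} explains the role of the hypothesis $\qt\ge1$ in~\cite{CFR}. Above this value, the initial condition is forgotten at least as fast as in the linear system~\eqref{eq:u}, up to the factor $m$. Below it, the decay exponent can shrink by the factor $\qt$, and by no more.

\section{Conclusion}\label{sec:conclusion}
We have given exact convergence conditions for coupled Friedkin-Johnsen popularity dynamics with personal preferences and constant influencer-specific networks. For a time-varying common network with total preferences bounded away from zero, we have reduced the forgetting of the initial condition to a linear problem. Two questions remain open. When $\mu>0$ and several influencers have the maximal gain, we prove convergence but have no closed formula for how they divide $\mu$. When the parameters depend on both time and the influencer, Example~\ref{ex:both} shows that a different criterion is needed.

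\begin{thebibliography}{99}
\bibitem{FJ} N.~E. Friedkin and E.~C. Johnsen, ``Social influence networks and opinion change,'' \emph{Advances in Group Processes}, vol.~16, 1999.
\bibitem{Parsegov} S.~E. Parsegov, A.~V. Proskurnikov, R.~Tempo, and N.~E. Friedkin, ``Novel multidimensional models of opinion dynamics in social networks,'' \emph{IEEE Trans. Automatic Control}, vol.~62, 2017.
\bibitem{Tutorial} A.~V. Proskurnikov and R.~Tempo, ``A tutorial on modeling and analysis of dynamic social networks. Part I,'' \emph{Annual Reviews in Control}, vol.~43, 2017.
\bibitem{PTCF} A.~V. Proskurnikov, R.~Tempo, M.~Cao, and N.~E. Friedkin, ``Opinion evolution in time-varying social influence networks with prejudiced agents,'' arXiv:1704.06900, 2017.
\bibitem{Bressan} M.~Bressan, S.~Leucci, A.~Panconesi, P.~Raghavan, and E.~Terolli, ``The limits of popularity-based recommendations, and the role of social ties,'' in \emph{Proc. ACM SIGKDD}, 2016.
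\bibitem{Maldonado} F.~Maldonado, P.~Van Hentenryck, G.~Berbeglia, and F.~Berbeglia, ``Popularity signals in trial-offer markets with social influence and position bias,'' \emph{European J. Operational Research}, vol.~266, 2018.
\bibitem{Zhu} H.~Zhu, Y.~K. Cheung, and L.~Xie, ``Stability and efficiency of personalised cultural markets,'' arXiv:2302.06226, 2023.
\bibitem{CFR} G.~Cocca, P.~Frasca, and C.~Ravazzi, ``A coupled Friedkin-Johnsen model of popularity dynamics in social media,'' arXiv:2503.15170, 2025, revised version.
\bibitem{RFC} C.~Ravazzi, P.~Frasca, and G.~Cocca, ``Ergodic and metastable behavior of stochastic popularity dynamics in social networks,'' arXiv:2610.20021, 2026.
\bibitem{MMP} P.~Michel, S.~Mischler, and B.~Perthame, ``General relative entropy inequality: an illustration on growth models,'' \emph{J. Math. Pures Appl.}, vol.~84, 2005.
\bibitem{SmithThieme} H.~L. Smith and H.~R. Thieme, ``Chemostats and epidemics: competition for nutrients/hosts,'' \emph{Math. Biosciences and Engineering}, vol.~10, 2013.
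\bibitem{Kingman} J.~F.~C. Kingman, ``A simple model for the balance between selection and mutation,'' \emph{J. Applied Probability}, vol.~15, 1978.
\bibitem{CloezGabriel} B.~Cloez and P.~Gabriel, ``Fast, slow convergence, and concentration in the house of cards replicator-mutator model,'' \emph{Differential and Integral Equations}, vol.~37, 2024.
\bibitem{Sahneh} F.~Darabi Sahneh and C.~Scoglio, ``Competitive epidemic spreading over arbitrary multilayer networks,'' \emph{Physical Review E}, vol.~89, 2014.
\bibitem{Smith} H.~L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
\bibitem{CD} G.~Choquet and J.~Deny, ``Sur l'\'equation de convolution $\mu=\mu*\sigma$,'' \emph{C. R. Acad. Sci. Paris}, vol.~250, 1960.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:tv}}\label{app:tv}
We omit the time argument and mark values at time $t+1$ by a superscript $+$. For $K\ge1$, start from $z_K(0)=e_K(0)=K\1$ and define
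\[
z_K^+=Wz_K+\beta+\Gamma\sum_jq^{(j)},\qquad e_K^+=We_K+\beta\epsilon_K,\qquad \epsilon_K=\frac{\av{e_K}}{\av{z_K}}.
\]
The first lemma uses the usual order for two competing species~\cite{Smith}.

\begin{lemma}\label{lem:order}
At all times, $\epsilon_1\le\Delta_\pi\le m\epsilon_1$ and $\|e_1\|\le\Delta_x\le m\|e_1\|$. The lower bounds hold for one fixed pair of initial conditions.
\end{lemma}

\begin{proof}
Fix $i$, and put $x=x^{(i)}$ and $y=z-x^{(i)}$. Then
\[
x^+=Wx+\beta\frac{\av x}{\av{x+y}}+\Gamma q^{(i)},\qquad
y^+=Wy+\beta\frac{\av y}{\av{x+y}}+\Gamma\sum_{j\ne i}q^{(j)} .
\]
This recursion is defined for all nonnegative $(x,y)\ne0$. Write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$. The ratio $\av x/\av{x+y}$ is nondecreasing for this order, so the recursion preserves the order.

The solutions starting from $(K\1,0)$ and $(0,K\1)$ both have $x+y=z_K$. Their first components therefore differ by $e_K$, and their popularities by $\epsilon_K$. For $K=1$ both come from initial conditions of~\eqref{eq:model}, which gives the lower bounds. Every initial condition lies between $(0,m\1)$ and $(m\1,0)$, so $\Delta_\pi\le\epsilon_m$ and $\Delta_x\le\|e_m\|$. Finally $z_m\ge z_1$, and induction gives $e_m\le me_1$ and $\epsilon_m\le m\epsilon_1$.
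\end{proof}

\begin{lemma}\label{lem:holder}
At all times, $\av u^{Q_+}\le\epsilon_1\le\av u^{Q_-}$ and $u^{Q_+}\le e_1\le u^{Q_-}$.
\end{lemma}

\begin{proof}
Drop the subscript $1$, and put $a=Q_-$ and $\theta=1/Q_+$, both in $(0,1]$. Define $\sigma^+=W\sigma+\beta$ with $\sigma(0)=\1$. Then $0\le\sigma\le\1$ and $\1-\sigma^+=W(\1-\sigma)+\gamma$. By induction,
\[
\sigma+Q_-(\1-\sigma)\le z\le\sigma+Q_+(\1-\sigma).
\]
With the convention $0^0=1$, the inequality between the weighted arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\begin{gathered}
\av\sigma^{1-a}\le(1-a)\av\sigma+a\le\av z,\\
\av\sigma^{1-\theta}\av z^{\theta}\le(1-\theta)\av\sigma+\theta\av z\le1 .
\end{gathered}
\end{equation}
We claim that
\begin{equation}\label{eq:invariant}
e\le\sigma^{1-a}u^{a},\qquad u\le\sigma^{1-\theta}e^{\theta},
\end{equation}
with entrywise products. This is true at time $0$. If it is true at time $t$, then H\"older's inequality and~\eqref{eq:amgm} yield
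\begin{equation}\label{eq:avg}
\epsilon\le\frac{\av\sigma^{1-a}\av u^a}{\av z}\le\av u^a,\qquad
\av u\le\av\sigma^{1-\theta}\av z^\theta\epsilon^\theta\le\epsilon^\theta .
\end{equation}
Apply H\"older's inequality again, with the weights $(W_{vw})_w$ and $\beta_v$:
\begin{align*}
e_v^+&\le\sum_wW_{vw}\sigma_w^{1-a}u_w^a+\beta_v\av u^a\le(\sigma_v^+)^{1-a}(u_v^+)^a,\\
u_v^+&\le\sum_wW_{vw}\sigma_w^{1-\theta}e_w^\theta+\beta_v\epsilon^\theta\le(\sigma_v^+)^{1-\theta}(e_v^+)^\theta .
\end{align*}
Thus~\eqref{eq:invariant} and~\eqref{eq:avg} hold at all times. Since $\sigma\le\1$, the lemma follows.
\end{proof}

Lemmas~\ref{lem:order} and~\ref{lem:holder} together prove Theorem~\ref{thm:tv}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
On a sealed class $C$ of $W^{(i)}$, the attention obeys $x_C^{(i)}(t+1)=P^{(i)}_{CC}x_C^{(i)}(t)$. If $C$ is periodic, the trajectory starting from the indicator of one of its cyclic subclasses does not converge. This proves necessity in (i).

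Assume now that all sealed classes are aperiodic. Fix an initial condition and discard the inactive influencers. For $p\in\mathcal P$, set $x^{(i)}[p]=d^{(i)}+p_ib^{(i)}$. By~\eqref{eq:P} and the definitions of $b^{(i)}$ and $d^{(i)}$,
\begin{equation}\label{eq:fixed}
\av{x^{(i)}[p]}=Z^\star p_i,\qquad x^{(i)}[p]=W^{(i)}x^{(i)}[p]+\beta^{(i)}p_i+\Gamma^{(i)}q^{(i)} .
\end{equation}
Iterating~\eqref{eq:model} gives
\begin{equation}\label{eq:renewal}
x^{(i)}(t)=d^{(i)}(t)+\sum_{k=0}^{t-1}(W^{(i)})^k\beta^{(i)}\,\pi^{(i)}(t-1-k),
\end{equation}
where the vectors $d^{(i)}(t)$ are nonnegative and converge to $d^{(i)}$.

For $a,b\ge0$, let $\kl(a,b)=a\log(a/b)-a+b$, with $\kl(0,b)=b$, and $\kl(a,0)=\infty$ if $a>0$. This function is nonnegative. For fixed $a$, it tends to zero if and only if $b\to a$, and it is then $O(|a-b|)$. The log-sum inequality states that, for weights $w_k\ge0$,
\begin{equation}\label{eq:logsum}
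\kl\Big(\sum_kw_ka_k,\sum_kw_kb_k\Big)\le\sum_kw_k\kl(a_k,b_k).
\end{equation}
Given $p\in\mathcal P$, define
\[
D_v^{(i)}(t)=\kl\big(x_v^{(i)}[p],x_v^{(i)}(t)\big),\qquad \delta_i(t)=\kl\big(p_i,\pi^{(i)}(t)\big).
\]

\begin{lemma}\label{lem:finite}
These quantities are finite for all large $t$.
\end{lemma}

\begin{proof}
Let $p_i>0$. If $c_i>0$, then $\pi^{(i)}(t)>0$ for large $t$ by~\eqref{eq:renewal}. If $c_i=0$, then $i\in\T$, so $H_i>0$ and $\beta^{(i)}\ne0$. Also $\Gamma^{(i)}q^{(i)}=0$, so $x^{(i)}(0)\neq0$ because $i$ is active. By induction, $\pi^{(i)}(t)>0$ for all $t$. This settles $\delta_i$.

If $x_v^{(i)}[p]>0$, then either $d_v^{(i)}>0$, or $p_i>0$ and $((W^{(i)})^k\beta^{(i)})_v>0$ for some $k$. In both cases~\eqref{eq:renewal} gives $x_v^{(i)}(t)>0$ for large $t$.
\end{proof}

Let $S_i$ be the union of the sealed classes of $W^{(i)}$ and $R_i$ its complement. Let $\omega^{(i)\top}$ be zero on $S_i$ and equal to $\frac1n\1^\top(I-W^{(i)}_{R_iR_i})^{-1}$ on $R_i$. Its entries on $R_i$ are at least $1/n$, and
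\begin{equation}\label{eq:omegai}
\omega^{(i)\top}\beta^{(i)}=H_i,\qquad
\omega^{(i)\top}W^{(i)}=\omega^{(i)\top}-\tfrac1n\1^\top+r^{(i)\top},
\end{equation}
where $r^{(i)}\ge0$ is supported in $S_i$. Our Lyapunov function is
\[
V_p(t)=\sum_i\omega^{(i)\top}D^{(i)}(t).
\]

\begin{lemma}\label{lem:lyap}
For every $p\in\mathcal P$, the sequence $V_p(t)$ has a finite limit. Moreover, $Z(t)\to Z^\star$, and $\pi^{(i)}(t)\to p_i$ for $i\notin\T$.
\end{lemma}

\begin{proof}
Take $t$ large enough for Lemma~\ref{lem:finite}. Applying~\eqref{eq:logsum} to~\eqref{eq:fixed} and~\eqref{eq:model} gives
\[
D^{(i)}(t+1)\le W^{(i)}D^{(i)}(t)+\beta^{(i)}\delta_i(t).
\]
Applying it to the averages over the users gives
\[
\sum_i\av{D^{(i)}(t)}\ge\sum_i\kl\big(Z^\star p_i,Z(t)\pi^{(i)}(t)\big)=\kl(Z^\star,Z(t))+Z^\star\sum_i\delta_i(t),
\]
where the equality holds because $p$ and $\pi(t)$ both sum to one. Combining these bounds with~\eqref{eq:omegai}, we obtain
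\[
V_p(t+1)\le V_p(t)-\kl(Z^\star,Z(t))-\sum_i(Z^\star-H_i)\delta_i(t)+\sum_ir^{(i)\top}D^{(i)}(t).
\]
On $S_i$, the vector $x^{(i)}(t)$ coincides with $(W^{(i)})^tx^{(i)}(0)$, so it converges exponentially to $x^{(i)}[p]$. The last term is therefore summable in $t$. Since $V_p\ge0$ and $H_i\le Z^\star$, the sequence $V_p(t)$ converges and the two subtracted terms are summable. In particular they tend to zero.
\end{proof}

\begin{lemma}\label{lem:subseq}
There are $\hat p\in\mathcal P$ and times $t_l\to\infty$ such that $x(t_l)\to x[\hat p]$.
\end{lemma}

\begin{proof}
By a diagonal argument, choose $t_l\to\infty$ such that $\pi(t_l+s)$ has a limit $\hat\pi(s)$ for every $s\in\mathbb Z$. Dominated convergence in~\eqref{eq:renewal} gives
\begin{equation}\label{eq:limit}
x^{(i)}(t_l+s)\to d^{(i)}+\sum_{k\ge0}(W^{(i)})^k\beta^{(i)}\,\hat\pi^{(i)}(s-1-k).
\end{equation}
For $i\notin\T$, Lemma~\ref{lem:lyap} shows that $\hat\pi^{(i)}$ is constant, with the value in~\eqref{eq:P}. For $i\in\T$, average~\eqref{eq:limit} over the users and use $Z(t)\to Z^\star=H_i$ and $c_i=0$:
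\[
\hat\pi^{(i)}(s)=\sum_{k\ge1}f_k\,\hat\pi^{(i)}(s-k),\qquad f_k=\av{(W^{(i)})^{k-1}\beta^{(i)}}/H_i .
\]
The $f_k$ form a probability distribution with $f_1>0$. By the Choquet-Deny theorem~\cite{CD}, if the support of a probability distribution $f$ generates the group $\mathbb Z$, every bounded solution of $g=f*g$ on $\mathbb Z$ is constant. Hence $\hat\pi$ is a constant vector $\hat p\in\mathcal P$, and~\eqref{eq:limit} with $s=0$ is the claim.
\end{proof}

By Lemma~\ref{lem:subseq}, $V_{\hat p}(t_l)\to0$. By Lemma~\ref{lem:lyap}, the whole sequence $V_{\hat p}(t)$ then tends to zero. Thus $x^{(i)}(t)\to x^{(i)}[\hat p]$ on $R_i$, and we already know this on $S_i$. This proves (i) and (ii).

It remains to prove (iii). A sealed class rules out a common limit, as in Theorem~\ref{thm:common}. Suppose that there is none. Then $c_i$ does not depend on $x(0)$, and $c_i>0$ exactly when $\Gamma^{(i)}q^{(i)}\ne0$. Compute $Z^\star$, $\T$, and $\mu$ for $\J=\I$.

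If $\mu=0$, then $\sum_{i:c_i>0}c_i/(Z^\star-H_i)=1$ and $Z^\star\ge\max_{i\in\I}H_i$. Every active set contains $\{i:c_i>0\}$. It therefore yields the same $Z^\star$ and the same single vector $p$, and the limit is unique.

If $\mu>0$, a trajectory with $\J=\I$ has $p_i>0$ for some $i\in\T$. Since $\Gamma^{(i)}q^{(i)}=0$, a trajectory with $x^{(i)}(0)=0$ has $x^{(i)}(t)=0$ for all $t$. The two limits differ.

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
Discard the inactive influencers and write $x^\star=x[p]$. Since there is no sealed class, $r^{(i)}=0$ in~\eqref{eq:omegai}. Also $\tau_i=\omega^{(i)\top}b^{(i)}$, which is positive on $\T$. The update map $F$ of~\eqref{eq:model} is smooth wherever $Z\neq0$. Its Jacobian $J$ at $x^\star$ acts by
\begin{equation}\label{eq:jac}
\begin{gathered}
(J\xi)^{(i)}=W^{(i)}\xi^{(i)}+\beta^{(i)}\theta_i,\\
Z^\star\theta_i=\av{\xi^{(i)}}-p_i\zeta,\qquad \zeta=\sum_j\av{\xi^{(j)}},
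\end{gathered}
\end{equation}
and $\sum_i\theta_i=0$. For complex $\lambda$ with $|\lambda|>\rho(W^{(i)})$, let
\[
h_i(\lambda)=\av{(\lambda I-W^{(i)})^{-1}\beta^{(i)}}=\sum_{k\ge0}\lambda^{-k-1}\av{(W^{(i)})^k\beta^{(i)}} .
\]
Such a $\lambda$ is an eigenvalue of $M^{(i)}$ if and only if $h_i(\lambda)=Z^\star$, and the eigenspace is then spanned by $(\lambda I-W^{(i)})^{-1}\beta^{(i)}$. Since $H_i<Z^\star$ outside $\T$ and $\av{\beta^{(i)}}>0$ on $\T$, the series shows that
\begin{equation}\label{eq:re}
\operatorname{Re}h_i(\lambda)<Z^\star\qquad\text{for all } i\text{ and all }\lambda\ne1\text{ with }|\lambda|\ge1 .
\end{equation}

\begin{lemma}\label{lem:spec}
If $|\lambda|>\rho(W^{(i)})$ and $\operatorname{Re}h_i(\lambda)<Z^\star$ for all $i$, then $\lambda$ is not an eigenvalue of $J$.
\end{lemma}

\begin{proof}
If $J\xi=\lambda\xi$, then $\xi^{(i)}=\theta_i(\lambda I-W^{(i)})^{-1}\beta^{(i)}$, and~\eqref{eq:jac} gives $\theta_i=-\zeta p_i/(Z^\star-h_i(\lambda))$. The sum $\sum_ip_i/(Z^\star-h_i(\lambda))$ has positive real part. Thus $\sum_i\theta_i=0$ forces $\zeta=0$, and then $\theta=0$ and $\xi=0$.
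\end{proof}

\textit{Case (i).} Since $H_i<Z^\star$, we have $\omega^{(i)\top}M^{(i)}<\omega^{(i)\top}$. Hence $\rho(W^{(i)})\le\rho(M^{(i)})<1$. On the real interval $(\rho(M^{(i)}),\infty)$, the function $h_i$ is continuous, never equals $Z^\star$, and vanishes at infinity. It is therefore smaller than $Z^\star$ there. As $|h_i(\lambda)|\le h_i(|\lambda|)$, Lemma~\ref{lem:spec} gives $\rho(J)\le\max_i\rho(M^{(i)})$. The claim follows from $x(t+1)-x^\star=(J+o(1))(x(t)-x^\star)$.

\medskip
\textit{Case (ii).} Let $E$ be the space of vectors $(\nu_ib^{(i)})_i$ with $\sum_i\nu_i=0$ and $\nu_i=0$ outside $\T$. Every point of $x^\star+E$ is fixed by $F$, so $J$ is the identity on $E$. We show that the map induced by $J$ on the quotient by $E$ is Schur stable. By~\eqref{eq:re} and Lemma~\ref{lem:spec}, only the eigenvalue $1$ has to be excluded.

Suppose that $(J-I)\xi=(\nu_ib^{(i)})_i\in E$. Multiplying the $i$-th component by $\omega^{(i)\top}$ gives
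\[
(H_i-Z^\star)\theta_i-p_i\zeta=\nu_i\tau_i .
\]
On $\T$ this reads $\nu_i=-\zeta p_i/\tau_i$. Since $\sum_i\nu_i=0$ and $\mu>0$, we get $\zeta=0$ and $\nu=0$. Then $\theta_i=0$ outside $\T$, and $\xi^{(i)}=\theta_ib^{(i)}$ for all $i$. So $\xi\in E$, as required.

Let $\bar x(t)$ be the orthogonal projection of $x(t)$ on $x^\star+E$, and let $\xi(t)=x(t)-\bar x(t)$. Both $x(t)$ and $\bar x(t)$ tend to $x^\star$, so
\[
x(t+1)-\bar x(t)=F(x(t))-F(\bar x(t))=(J+o(1))\xi(t).
\]
Projecting on $E^\perp$ shows that $\xi(t)$ decays exponentially. The same identity gives $x(t+1)-x(t)=O(\|\xi(t)\|)$, and the claim follows by summation.

\medskip
\textit{Case (iii).} Let $s(t)=\sum_{i\in\T}\pi^{(i)}(t)$, which tends to $\mu=0$. For $i\in\T$, put $\ell_i(t)=\omega^{(i)\top}x^{(i)}(t)$. This sequence tends to zero. It is positive because $x^{(i)}(0)\ne0$ and $\beta^{(i)}\ne0$. By~\eqref{eq:omegai},
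\begin{equation}\label{eq:ell}
\ell_i(t+1)-\ell_i(t)=-(Z(t)-Z^\star)\,\pi^{(i)}(t).
\end{equation}
We estimate the two factors on the right-hand side.

Fix $i\in\T$. The powers of $M^{(i)}$ are bounded, because $\omega^{(i)\top}M^{(i)}=\omega^{(i)\top}>0$. By~\eqref{eq:re}, its only eigenvalue of modulus one is $1$, with eigenspace spanned by $b^{(i)}$. Hence $(M^{(i)})^k\to b^{(i)}\omega^{(i)\top}/\tau_i$. The vector $\hat x(t)=x^{(i)}(t)/\ell_i(t)$ is bounded, and $x^{(i)}(t+1)=(M^{(i)}+o(1))x^{(i)}(t)$. It follows that $\ell_i(t+1)\sim\ell_i(t)$, and that $\hat x(t+k)=(M^{(i)})^k\hat x(t)+o(1)$ for each fixed $k$. Letting first $t$ and then $k$ grow gives $\hat x(t)\to b^{(i)}/\tau_i$. Therefore
\begin{equation}\label{eq:slow}
\pi^{(i)}(t)\sim\ell_i(t)/\tau_i\quad\text{for } i\in\T,\qquad s(t+1)\sim s(t).
\end{equation}

Let $y(t)$ collect the vectors $x^{(j)}(t)$ with $j\notin\T$. Then $y(t+1)=G(y(t),s(t))$, where $G$ is the update~\eqref{eq:model} with
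\[
\pi^{(j)}=\frac{\av{x^{(j)}}}{Z},\qquad Z=\frac{1}{1-s}\sum_{k\notin\T}\av{x^{(k)}} .
\]
The map $G$ is smooth near the limit $(y^\star,0)$, and $G(\cdot,0)$ is the dynamics without the influencers of $\T$. By the argument of case (i), its Jacobian $J'$ at $y^\star$ is Schur stable. Let $g=\partial_sG(y^\star,0)$ and $w(t)=(y(t)-y^\star)/s(t)$. By~\eqref{eq:slow},
\[
w(t+1)=(J'+o(1))w(t)+g+o(1),
\]
so $w(t)\to(I-J')^{-1}g$. By the implicit function theorem, this limit is the derivative at $s=0$ of the fixed point $y[s]$ of $G(\cdot,s)$ near $y^\star$. Hence $y(t)=y[s(t)]+o(s(t))$. At that fixed point $Z\pi^{(j)}=c_j+H_j\pi^{(j)}$, so $Z$ solves $\sum_{j\notin\T}c_j/(Z-H_j)=1-s$. Differentiating at $s=0$, we conclude that
\begin{equation}\label{eq:Z}
Z(t)-Z^\star\sim s(t)/\kappa .
\end{equation}

By~\eqref{eq:ell}--\eqref{eq:Z}, $\log\ell_i(t+1)-\log\ell_i(t)\sim-s(t)/(\kappa\tau_i)$. As $\ell_i(t)\to0$, the sum $\Sigma(t)=\sum_{k<t}s(k)$ diverges, and $\log\ell_i(t)\sim-\Sigma(t)/(\kappa\tau_i)$. Thus $\ell_i(t)/\ell_j(t)\to0$ whenever $\tau_i<\tau_j$. With $\tau=\max_{i\in\T}\tau_i$ and $\ell=\sum_{i\in\T}\ell_i$, equation~\eqref{eq:slow} now gives $\ell(t)\sim\tau s(t)$. Summing~\eqref{eq:ell} over $\T$, we find
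\[
\frac1{\ell(t+1)}-\frac1{\ell(t)}=\frac{(Z(t)-Z^\star)\,s(t)}{\ell(t)\,\ell(t+1)}\longrightarrow\frac1{\kappa\tau^2}.
\]
Hence $\ell(t)\sim\kappa\tau^2/t$ and $s(t)\sim\kappa\tau/t$. Finally, $y(t)-y^\star=O(s(t))$, and $\max_{i\in\T}\|x^{(i)}(t)\|$ is of the same order as $s(t)$. So $\|x(t)-x^\star\|$ is of exact order $1/t$.
\end{document}
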